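\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\miss}{\mathrm{miss}}
\newcommand{\re}{\operatorname{Re}}

\title{How many outliers can a tail-adjusted boxplot tolerate?\\ Sharp asymptotic thresholds for analytic tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A tail-adjusted boxplot has to learn the tail from data that may contain outliers. We determine how many arbitrary outliers a sample of size $n$ can contain before it becomes impossible to match, asymptotically, the Bonferroni fence of an oracle who knows the distribution. We assume that the local extreme value index, as a function of the logarithm of the return period, is bounded and analytic in a half-plane and has a limit $\xi$. This nonparametric class contains the normal, lognormal, gamma, Weibull, Student, Burr and beta laws. A single fence, which is given neither $\xi$ nor the number of outliers, works up to a sharp boundary. Beyond that boundary no rule works locally uniformly. For normal, gamma and Weibull data the boundary is $n\exp\{-(\pi+o(1))\sqrt{\log n\log\log n}\}$. For $\xi>0$ the constant $\pi$ becomes $\pi/\sqrt2$. For $n^\beta$ outliers we find the critical negative value of $\xi$, and for $\xi<-1/2$ any diverging number is too many. Under non-quasianalytic smoothness alone, no power of $n$ can be tolerated at the normal law. We also find the exact order of the boundary for $\xi>-1/2$ under a known second order bound with $\rho<0$.
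\end{abstract}

\section{Introduction}

Screening a sample for large outliers is a circular task. The point beyond which an observation is suspect is determined by the tail of the distribution, and the tail is learned from the largest observations, which are the suspects. A sufficiently large group of outliers can therefore pass for a heavier tail. This paper determines how large the group has to be.

The boxplot of \citet{tukey} places its fence at a fixed multiple of the interquartile range. Later versions let the fence depend on skewness \citep{hubert} or on the sample size \citep{lin}. If the distribution function (df) $F$ were known, one would flag the observations $y$ with
\begin{equation}\label{e:oracle}
\bar F(y)=1-F(y)\le q/n ,
\end{equation}
so that a false alarm occurs with probability at most $q$. This is essentially the outlier region of \citet{davies}. We call \eqref{e:oracle} the \emph{oracle rule}.

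Extreme value theory offers a way to estimate the oracle's fence. Write
\[
Q_F(s)=F^{\leftarrow}(1-e^{-s}),\qquad \xi_F(s)=\frac{Q_F''(s)}{Q_F'(s)} .
\]
The function $\xi_F$ is the \emph{local extreme value index} at return period $e^s$. It is constant for generalized Pareto laws. If $\xi_F(s)\to\xi\in\mathbb R$, which is von Mises' condition, then $F$ lies in the max-domain of attraction with index $\xi$ \citep[Theorem 1.1.8]{dehaan}. The second order parameter $\rho\le0$ describes the speed of this convergence, roughly $e^{\rho s}$. The normal and lognormal laws have $\rho=0$, and for such laws the usual extrapolation has a short range \citep{albert}.

\citet{bks} used trimmed Hill statistics to test for $k_0$ outliers among the top $k$ observations when $\xi>0$. \citet{bb} extended the test to every real $\xi$ and built a tail-adjusted boxplot on it; see also \citet{bkb}. Their paper is our starting point. It derives approximations to the null distribution for $k_0=o(k)$, under a bias condition that for normal data requires $k=O(\log^2n)$, and its algorithm needs an upper bound on $k_0$. It leaves open whether such restrictions belong to the method or to the problem. The closest sharp result that we know is parametric. \citet{roquain}, following \citet{carpentier}, showed that for a normal null with unknown mean and variance the oracle Benjamini--Hochberg procedure can be mimicked when $k_0\ll n/\log n$ and not when $k_0\gg n/\log n$.

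In this paper we settle the question for the nonparametric class of distributions whose local index extends to a bounded analytic function on a right half-plane. The class contains every model in the simulation study of \citet{bb}. Theorem \ref{thm:main} gives an integral criterion with a matching converse at each distribution in the class whose local index converges. The resulting boundaries for $k_0$ are as follows, with $\lambda_n=\sqrt{\log n\log\log n}$.
\begin{center}
\begin{tabular}{|l|l|}
\hline
Tail & Boundary\\\hline
$\xi>0$ & $n\exp\{-(\pi/\sqrt2+o(1))\lambda_n\}$\\
lognormal & $n\exp\{-(\pi\sqrt3/2+o(1))\lambda_n\}$\\
normal, gamma, Weibull & $n\exp\{-(\pi+o(1))\lambda_n\}$\\
$\xi<0$ & $n^\beta$ is tolerated if $\xi>\xi^*(\beta)$, and not if $\xi<\xi^*(\beta)$; see \eqref{e:xistar}\\
$\xi<-1/2$ & no $k_0\to\infty$ is tolerated\\\hline
\end{tabular}
\end{center}
One fence attains all the positive results, and its only input besides the data is $q$. The negative results hold at each given $F$ against alternatives that converge to $F$. Theorem \ref{thm:smooth} shows that analyticity cannot be replaced by non-quasianalytic smoothness. Theorem \ref{thm:second} gives the boundary under the more familiar assumption of a known second order bound with $\rho<0$.

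The mechanism is that $k_0$ outliers change the empirical tail at return period $e^s$ by a relative amount of at most $k_0e^s/n$. The local index is thus known on a segment, with an accuracy that deteriorates along it, and has to be continued to $s=\log n$. The best possible continuation is described by an obstacle problem, which can be solved explicitly. Several of our tools are classical. The robustness of minimum distance estimators goes back to \citet{donoho}, and the lower bounds use the intersection of contamination neighbourhoods, as in \citet{chen} and \citet{roquain}. For the stability of analytic continuation see \citet{demanet} and \citet{trefethen}. For equilibrium problems with an external field and their discretization see \citet{saff}, and for their solution by superposing equilibrium measures see \citet{buyarov}.

Section \ref{sec:main} contains the theorems and the fence. Section \ref{sec:cases} evaluates the criterion in each max-domain, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

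\section{Identifying outliers under extreme value conditions}\label{sec:main}

Let $X_1,\dots,X_n$ be independent with continuous df $G$. We observe $Y_1,\dots,Y_n$, where $Y_i=X_i$ outside a set $O$ of at most $k_0$ indices. The set $O$ and the outliers $Y_i$, $i\in O$, are arbitrary and may depend on the whole sample. Here $k_0=k_0(n)\in[1,n)$ need not be an integer. Throughout, $q\in(0,1)$ is fixed and
\[
L=\log n,\qquad \ell=\log(n/k_0).
\]
A rule is a possibly randomized set $R_n\subset\{1,\dots,n\}$ computed from the $Y_i$. Its two errors are
\begin{align*}
\fa_n(G)&=\sup\PP(R_n\not\subset O),\\
\miss_n(G,q')&=\sup\PP\big(\text{some $i\in O$ with $\bar G(Y_i)\le q'/n$ is not in $R_n$}\big),
\end{align*}
where the suprema are over all such contaminations. The rule \emph{matches the oracle} on a class $\cC$ if
\[
\limsup_{n}\ \sup_{G\in\cC}\fa_n(G)\le q,\qquad
\lim_n\ \sup_{G\in\cC}\miss_n(G,q')=0\quad\text{for all }q'<q .
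\]
In the other direction, a sequence of dfs $G_n$ \emph{masks} $F$ if, for every sequence of rules and every $q'>0$,
\begin{equation}\label{e:mask}
\liminf_n\ \{\fa_n(G_n)+\miss_n(F,q')\}\ge1 .
\end{equation}
A rule that ignores the data attains the value 1, so \eqref{e:mask} is a complete failure.

\subsection{On the number of outliers that can be tolerated}

Whenever we use $\xi_G$ on an interval, it is understood that $G$ is continuous and that $Q_G$ is $C^2$ with $Q_G'>0$ on that interval. Let $\cA(b)$ be the set of dfs $G$ for which $\xi_G$ extends from $(b,\infty)$ to a holomorphic function on $\{\re s>b\}$ with $|\xi_G|\le b$. Below $Q_G(b)$ only continuity of $G$ is required. These classes increase with $b$, and we write $\cA$ for their union. For $b\ge2$ and $F\in\cA(b-1)$, put
\[
\cC(F,b)=\Big\{G\in\cA(b):\ \int_v^s(\xi_G-\xi_F)\ge-b\ \text{ for all }b<v<s\Big\}.
\]
This class contains $F$ and all members of $\cA(b)$ whose tail is, up to a constant, no lighter than that of $F$.

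The criterion has two ingredients. The first describes the data. Put
\begin{equation}\label{e:psi}
\psi(s)=\min\Big\{\ell-s,\ \frac{L-s}{2}\Big\},\qquad s\ge0 ,
\end{equation}
so that $e^{-\psi(s)}$ is the larger of the relative errors caused by contamination and by sampling at return period $e^s$. Define
\[
m(a)=\int_0^a\frac{a\,|\psi'(x)|}{\sqrt{a^2-x^2}}\,dx
=\frac{\pi a}{4}+\frac a2\arccos\Big(\min\Big\{1,\frac{(2\ell-L)_+}{a}\Big\}\Big),
\]
let $a_*$ be the solution of $m(a_*)=\psi(0)$, and set
\begin{equation}\label{e:u}
u(v)=\frac2\pi\int_0^{a_*}\arcsin\big(\min\{1,a/v\}\big)\,dm(a),\qquad u(0)=\psi(0).
\end{equation}
We shall see that $e^{-u(v)}$ is, to first order in the exponent, the accuracy with which the data determine $\xi_F(v)$. The second ingredient is the sensitivity of the oracle's fence to the local index at $v$,
\[
W(v)=\frac{\{Q_F(L)-Q_F(v)\}_+}{Q_F'(L)} .
\]
The criterion combines the two:
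\begin{equation}\label{e:I}
I_n(t)=\int_b^L e^{-t\,u(v)}\{1+W(v)\}\,dv .
\end{equation}

\begin{theorem}\label{thm:main}
Let $b\ge2$ and $F\in\cA(b-1)$, with $\xi_F(s)\to\xi$ as $s\to\infty$ along the real axis. Let $T_n$ be the fence of Section \ref{sec:alg}, which does not depend on $F$, $b$ or $k_0$.
\begin{itemize}
\item[(i)] If $I_n(t)\to0$ for some $t\in(0,1)$, then $n\bar G(T_n)\to q$ in probability, uniformly over $G\in\cC(F,b)$ and over all contaminations. Hence the rule $\{i:Y_i>T_n\}$ matches the oracle on $\cC(F,b)$.
\item[(ii)] If $\xi\ge-1/2$ and $I_n(t)\to\infty$ for some $t>1$, then $F$ is masked by dfs $G_n\in\cC(F,b)$ that have the same index $\xi$ and satisfy $\sup_{\re s>b}|\xi_{G_n}(s)-\xi_F(s)|\to0$.
\item[(iii)] If $\xi<-1/2$, the conclusion of (ii) holds whenever $k_0\to\infty$.
\end{itemize}
\end{theorem}

We say that $F$ \emph{tolerates} $k_0$ outliers when the conclusion of (i) holds, and that $F$ \emph{is masked} when the conclusion of (ii) holds.

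\medskip\noindent
{\bf Remark 2.1.} Part (i) allows an adversary who sees the sample. The lower bounds need much less. Apart from an event of vanishing probability, each observation is replaced independently by a draw from a distribution that does not depend on the data.

\medskip
The next result shows what happens without analyticity. It uses the condition
\begin{equation}\label{e:theta}
Q_F'(s)/Q_F(s)=s^{-\theta+o(1)}\quad(s\to\infty),\qquad\text{for some }\theta\in[0,1].
\end{equation}
The normal law satisfies it with $\theta=1$; see Section \ref{sec:cases} for other examples.

\begin{theorem}\label{thm:smooth}
Let $F\in\cA$ satisfy \eqref{e:theta}, let $0<\gamma<1+\theta$, and let $k_0=n^\beta$ with $0<\beta<1$. Let $M_0,M_1,\dots$ be positive numbers such that $M_{j-1}/M_j$ is nonincreasing and summable. Then there are dfs $G_n$ that mask $F$ and for which $D_n=\xi_{G_n}-\xi_F$ is smooth, has compact support, and satisfies
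\[
|D_n^{(j)}(s)|\le M_j\,s^{-\gamma-j}\qquad\text{for all $s$ and all $j\ge0$.}
\]
\end{theorem}

\noindent
{\bf Remark 2.2.} The summability is the Denjoy--Carleman condition. It holds for $M_j=(j!)^{1+\epsilon}$ with any $\epsilon>0$. For the normal law $\xi_F(s)\sim-1/(2s)$, so the choice $\gamma=3/2$ gives $\xi_{G_n}(s)\sim\xi_F(s)$ uniformly in $n$. Even a second order function that is known up to asymptotic equivalence therefore gives no protection against $n^\beta$ outliers.

\medskip
The situation is different if a negative value of $\rho$ is known. For fixed $\rho<0$ and $b\ge2$, let $\cS(\xi)$ consist of the dfs $G$ such that, for some $\gamma\in[\xi,b]$,
\[
|\xi_G(s)-\gamma|\le b\,e^{\rho s}\qquad(s>b).
\]
No analyticity is assumed here, but the normal and lognormal laws are excluded.

\begin{theorem}\label{thm:second}
Let $-1/2<\xi<b$ and put
\[
k_n^*=\begin{cases}
n/(\log n)^{1+1/|\rho|},&\xi>0,\\
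n/(\log n)^{2+2/|\rho|},&\xi=0,\\
n^{\rho(1+\xi)/(\rho+\xi)},&\xi<0.
\end{cases}
\]
If $k_0/k_n^*\to0$, the fence of Section \ref{sec:alg} computed with $\cG_n=\cS(-b)$ matches the oracle on $\cS(\xi)$. If $k_0/k_n^*\to\infty$, there is a sequence in $\cS(\xi)$ that masks the generalized Pareto law with index $\xi$.
\end{theorem}

\subsection{Algorithm for an automated fence}\label{sec:alg}

The fence is read off from the distribution that explains the data with the smallest allowance for outliers.

\medskip\noindent
{\bf Lack of fit.} Let $N(x)=\#\{i:Y_i>x\}$. For a continuous df $G$ define
\begin{equation}\label{e:d}
d_n(G)=\sup_x\Big\{|N(x)-n\bar G(x)|-L\sqrt{n\bar G(x)}-L^2\Big\}_+ .
\end{equation}
This is the part of the discrepancy, counted in observations, that is not attributed to sampling error.

\medskip\noindent
{\bf The algorithm.}
\begin{enumerate}
\item Put $b_n=1+\sqrt{\log L}$ and $\cG_n=\cA(b_n)$.
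\item Choose $\Gh\in\cG_n$ with $d_n(\Gh)\le\inf_{G\in\cG_n}d_n(G)+1$.
\item Return the fence $T_n=Q_{\Gh}(\log(n/q))$.
\end{enumerate}
Any set of continuous dfs is separable in the supremum norm, and $d_n$ is continuous in that norm. Taking the first admissible member of a dense sequence makes $\Gh$ measurable.

\medskip\noindent
{\bf Tail-adjusted boxplot.} The upper whisker ends at the largest observation not exceeding $T_n$, and the observations above $T_n$ are marked. The lower whisker is obtained in the same way from $-Y_1,\dots,-Y_n$.

\section{Thresholds in the three max-domains}\label{sec:cases}

The class $\cA$ contains every $F$ with $\xi_F(s)=\int e^{\rho s}\,d\nu(\rho)$ for large $s$, where $\nu$ is a finite signed measure on $(-\infty,0]$. It thus allows arbitrary mixtures of second order terms. It also contains the usual parametric families.

\begin{proposition}\label{prop:examples}
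The following laws belong to $\cA$ and have a convergent local index.
\begin{itemize}
\item With $\xi>0$: Pareto, Student, Burr, Fr\'echet and log-gamma.
\item With $\xi=0$: normal, gamma, Weibull, logistic and Gumbel, which satisfy \eqref{e:theta} with $\theta=1$, and lognormal, which satisfies it with $\theta=1/2$.
\item With $\xi<0$: beta and reverse Burr.
\end{itemize}
\end{proposition}

\subsection{Cases $\xi>0$ and $\xi=0$}

If $\xi_F(s)\to\xi>0$, then $Q_F'/Q_F\to\xi$, and \eqref{e:theta} holds with $\theta=0$. The two cases can therefore be stated together.

\begin{corollary}\label{cor:pos}
Let $F$ be as in Theorem \ref{thm:main} and satisfy \eqref{e:theta}. Let
\[
k_0=n\exp\big\{-c\sqrt{\log n\,\log\log n}\big\},\qquad c>0 .
\]
Then $F$ tolerates $k_0$ outliers if $c>\pi\sqrt{(1+\theta)/2}$, and $F$ is masked if $c<\pi\sqrt{(1+\theta)/2}$.
\end{corollary}

In particular these laws tolerate $n^\beta$ outliers for every $\beta<1$, in contrast with Theorem \ref{thm:smooth}. Gumbel-domain tails that do not satisfy \eqref{e:theta} remain covered by Theorem \ref{thm:main}.

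\subsection{Case $\xi<0$}

For $0<\beta<1$, let $u_\beta$ be the function \eqref{e:u} computed with $L=1$ and $\ell=1-\beta$, and put
\begin{equation}\label{e:xistar}
\xi^*(\beta)=-\min_{0\le v<1}\frac{u_\beta(v)}{1-v}\ \in\ [-1/2,0).
\end{equation}

\begin{corollary}\label{cor:neg}
Let $F$ be as in Theorem \ref{thm:main} with $\xi<0$, and let $k_0=n^\beta$. Then $F$ tolerates $k_0$ outliers if $\xi>\xi^*(\beta)$, and $F$ is masked if $\xi<\xi^*(\beta)$. Moreover,
\begin{enumerate}
\item for $\beta\le\frac12-\frac1\pi$ we have $\xi^*(\beta)=-1/2$;
\item for $\beta\ge\frac12$, $\xi^*(\beta)$ is the unique solution in $(-1,0)$ of
\[
\beta=1-\frac{\pi|\xi|}{2\arccos(1+\xi)} .
\]
\end{enumerate}
\end{corollary}

Thus $n^{1/2-1/\pi}$ outliers are tolerated throughout the range $-1/2<\xi<0$, while for $\sqrt n$ outliers the critical index is $\xi^*(1/2)\approx-0.21$.

\section{Conclusion}\label{sec:concl}

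For analytic tails, the number of outliers that a boxplot can tolerate is governed by the integral \eqref{e:I}, and one automated fence reaches the resulting boundary in each max-domain. At the normal law the boundary is $n^{1-o(1)}$, although no power of $n$ is attainable under non-quasianalytic smoothness.

The results are asymptotic and should not be read as numerical advice. For instance, the leading expression for the normal boundary is below one for sample sizes from ten up to about $10^{15}$. The fence is defined by an infinite-dimensional minimization, and we make no claim about its computational cost or its performance in small samples. The critical cases $c=\pi\sqrt{(1+\theta)/2}$ and $\xi=\xi^*(\beta)$ are not decided here.

\section*{Appendix}
\setcounter{equation}{0}
\setcounter{theorem}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

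\subsection*{A.1. Proofs of the Theorems}

Throughout, $n$ is large. The constants $c,C$ and those implied by $\lesssim$ and $\asymp$ may depend on $F$, $b$, $q$ and other fixed parameters. They do not depend on $n$, on the member of the class, or on the contamination. The four lemmas that we use are proved in Section A.3.

We first record how the local index acts on quantiles. For two dfs $G,H$ put $D=\xi_H-\xi_G$ and $h=\log(Q_H'/Q_G')$. Then $h'=D$ and $(Q_H-Q_G)'=Q_G'(e^h-1)$. If $|h|\le1$ on $[s,v]$, Fubini's theorem gives
\begin{equation}\label{e:up}
\begin{split}
|Q_H(v)-Q_G(v)|\le{}&|Q_H(s)-Q_G(s)|+2|h(s)|\{Q_G(v)-Q_G(s)\}\\
&+2\int_s^v|D(x)|\{Q_G(v)-Q_G(x)\}\,dx .
\end{split}
\end{equation}
For a continuous function $D\ge0$ on $[b,\infty)$, let $F[D]$ be the df whose function $Q$ equals $Q_F$ on $(0,b]$ and
\[
Q(s)=Q_F(b)+\int_b^sQ_F'(v)\exp\Big(\int_b^vD\Big)dv\qquad(s>b).
\]
Its local index on $(b,\infty)$ is $\xi_F+D$. From $e^h-1\ge h$ and the boundedness of $\xi_F$ we get, for each fixed $r>0$,
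\begin{equation}\label{e:low}
\frac{(Q_{F[D]}-Q_F)(L-r)}{Q_F'(L)}\ge\int_b^{L-r}D(x)\frac{Q_F(L-r)-Q_F(x)}{Q_F'(L)}\,dx
\gtrsim\int_b^{L-r-1}D\,(1+W).
\end{equation}

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:main}(i)}

\medskip\noindent
Since $u$ decreases, $I_n(t)\ge(L/2)e^{-tu(L/2)}$, and so $u(L/2)\gtrsim\log L$. By Lemma \ref{lem:potential},
\begin{equation}\label{e:sizes}
\ell^2\gtrsim L\log L,\qquad u\gtrsim\log L\ \text{ on }[0,2L],\qquad \psi=u\gtrsim\ell\ \text{ on }[0,a_*].
\end{equation}
Fix $\tau\in(t,1)$ and $G\in\cC(F,b)$. Then $G\in\cG_n$, and we work on the event of Lemma \ref{lem:band}. Put $b'=b_n+2$, $D=\xi_{\Gh}-\xi_G$ and $h=\log(Q_{\Gh}'/Q_G')$.

\medskip\noindent
\emph{Step 1: the local index on a segment.} Let $s\in[b',b'+a_*]$ and $\eta=L^3e^{-\psi(s-b')}$. By \eqref{e:sizes}, $\eta$ is smaller than any fixed negative power of $L$. Lemma \ref{lem:band} gives
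\[
Q_G(x)=Q_{\Gh}(x+\delta(x)),\qquad|\delta(x)|\le\eta\qquad(s\le x\le s+1).
\]
Both local indices are bounded by $b_n$, and $e^{Cb_n}=L^{o(1)}$. Comparing the increments over $[s,s+1]$ shows that $Q_{\Gh}'(s)/Q_G'(s)\le e^{Cb_n}$. Consider
\[
\phi=(Q_{\Gh}-Q_G)/Q_G'(s).
\]
Then $|\phi|\le L\eta$ on $[s,s+1]$. Moreover, $\phi'$ is holomorphic with $|\phi'|\le L$ at all complex points within distance 1 of this interval. Cauchy's estimate gives $|\phi^{(j)}|\lesssim L$ on the interval, for each fixed $j$. We apply the Landau--Kolmogorov inequality on a unit interval,
\[
\|\phi^{(i)}\|_\infty\le C_j\big(\|\phi\|_\infty+\|\phi\|_\infty^{1-i/j}\|\phi^{(j)}\|_\infty^{i/j}\big),\qquad 0<i<j,
\]
with $j$ so large that $1-2/j>\tau$. It yields $|\phi|+|\phi'|+|\phi''|\lesssim L\eta^{1-2/j}$. Now $e^{h(s)}=1+\phi'(s)$ and $D(s)=\phi''(s)-\xi_{\Gh}(s)\phi'(s)$. By \eqref{e:sizes} the powers of $L$ are absorbed in the exponent, and
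\begin{equation}\label{e:segment}
\frac{|Q_{\Gh}(s)-Q_G(s)|}{Q_G'(s)}+|h(s)|+|D(s)|\le e^{-\tau\psi(s-b')},\qquad b'\le s\le b'+a_* .
\end{equation}

\noindent
\emph{Step 2: continuation.} The function $z\mapsto D(b'+z)/(2b_n)$ is holomorphic and bounded by 1 on the right half-plane. Apply Lemma \ref{lem:continuation}(a) to it. As $u$ decreases, and by \eqref{e:sizes},
\begin{equation}\label{e:Dbound}
|D(x)|\le2b_ne^{-\tau u(x-b')}\le 2b_ne^{-\tau u(x)}\le L^{-c}e^{-tu(x)},\qquad b'\le x\le2L .
\end{equation}

\noindent
\emph{Step 3: the fence.} Let $s_q=\log(n/q)$. By \eqref{e:segment} and \eqref{e:Dbound}, $|h|\lesssim L^{-c}(I_n(t)+1)$ on $[b',s_q]$, so \eqref{e:up} applies on this interval. The definition of $\cC(F,b)$ gives
\[
\frac{Q_G(s_q)-Q_G(x)}{Q_G'(s_q)}\le e^b\,\frac{Q_F(s_q)-Q_F(x)}{Q_F'(s_q)}\lesssim1+W(x),\qquad b'\le x\le s_q .
\]
Also $Q_G'(b')\lesssim Q_G(s_q)-Q_G(b')$. Hence
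\[
\frac{|T_n-Q_G(s_q)|}{Q_G'(s_q)}\lesssim e^{-\tau\psi(0)}\{1+W(b')\}+L^{-c}\{I_n(t)+1\}.
\]
The first term is at most $\int_{b'-1}^{b'}e^{-tu}(1+W)\le I_n(t)$, because $u\le\psi(0)$ and $W$ decreases. So the right side tends to zero. Since $|\xi_G|\le b$, it follows that $-\log\bar G(T_n)-s_q\to0$ uniformly, which is the first assertion.

Finally let $q'<q<q''$. With probability tending to one, uniformly, $q'<n\bar G(T_n)<q''$. Then every observation with $\bar G(Y_i)\le q'/n$ is flagged. A false alarm requires $\bar G(X_i)\le q''/n$ for some $i$, which has probability at most $q''$. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:main}(ii)}

\medskip\noindent
We may assume $\ell\ge\sqrt L$. Indeed, for those $n$ where this fails we lower $k_0$ to $ne^{-\sqrt L}$, which only restricts the contamination. For these $n$, Lemma \ref{lem:potential} shows that $u$ is bounded on $[L/2,L]$, so that $I_n(t)\gtrsim L$.

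Fix $\tau\in(1,t)$. Since $\xi_F(s)\to\xi\ge-1/2$ and $\psi'\le-1/2$,
\begin{equation}\label{e:slopes}
\frac{Q_F'(x)}{Q_F'(s)}\le e^{(s-x)/2+o(\ell)},\qquad \psi(x)\ge\psi(s)+\frac{s-x}2,\qquad b\le x\le s\le2\ell .
\end{equation}

\noindent
\emph{Step 1: the part of the integral beyond $a_*$ diverges.} Put $J_n=\int_{a_*}^Le^{-\tau u}(1+W)$. We have $a_*\le\ell-c\ell$, since $\ell-a_*\ge\psi(a_*)=u(a_*)\gtrsim\ell$. By \eqref{e:slopes},
\[
1+W(x)\le e^{(a_*-x)/2+o(\ell)}\{1+W(a_*+1)\},\qquad b\le x\le a_* .
\]
As $u=\psi$ on $[0,a_*]$ and $(t-\tau)u(a_*)\gtrsim\ell$, we obtain
\[
\int_b^{a_*}e^{-tu}(1+W)\le e^{-tu(a_*)+o(\ell)}\{1+W(a_*+1)\}\le\int_{a_*}^{a_*+1}e^{-\tau u}(1+W).
\]
Thus $I_n(t)\le2J_n$, and $J_n\to\infty$.

\medskip\noindent
\emph{Step 2: the alternative.} Let $B$ be the function of Lemma \ref{lem:continuation}(b), and put
\[
D(s)=J_n^{-1/2}e^{-s/L}B(s),\qquad G_n=F[D].
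\]
On the right half-plane $|D|\le J_n^{-1/2}\to0$. On the positive axis $D\ge0$ and $D(s)\to0$ as $s\to\infty$. So $G_n\in\cC(F,b)$, and $G_n$ has index $\xi$. Since $B\ge e^{-\tau u}$ beyond $a_*$, \eqref{e:low} gives
\[
\frac{(Q_{G_n}-Q_F)(L-r)}{Q_F'(L)}\gtrsim J_n^{-1/2}\{J_n-O(1)\}\to\infty ,
\]
which is condition \eqref{e:apart} of Lemma \ref{lem:two}.

\medskip\noindent
\emph{Step 3: the data cannot distinguish $G_n$ from $F$.} Put $s_1=(2\ell-L)_+$ and $s_2=\ell+\log L$. On $[b,s_2]$ we have $u\ge\psi$ and $u\gtrsim\ell$. Therefore
\[
D(s)\le L^Ce^{-\tau u(s)}\le e^{-\psi(s)-c\ell},\qquad \int_b^sD\le 2e^{-\psi(s)-c\ell}\le 2Le^{-c\ell}\to0 .
\]
Integrating $(Q_{G_n}-Q_F)'$ and using \eqref{e:slopes}, we find that the function $\omega$ of Lemma \ref{lem:two} satisfies
\[
\omega(s)\le e^{-\psi(s)-c\ell+o(\ell)}\le L^{-2}e^{-\psi(s)}\le L^{-1},\qquad s\le s_2 .
\]
For $0<s\le s_1$ we have $e^{-2\psi(s)-s}=1/n$, and for $s\ge s_1$ we have $e^{-\psi(s)-s}=k_0/n$. Also $e^{-s_2}=k_0/(nL)$. Hence \eqref{e:close} holds, and Lemma \ref{lem:two} completes the proof. \hfill$\Box$

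\bigskip\noindent
{\bf Proof of Theorem \ref{thm:main}(iii)}

\medskip\noindent
Choose $\eta>0$ with $\xi<-1/2-\eta$. Let $\zeta$ be smooth and nondecreasing, equal to 0 on $(0,b-1]$ and to 1 on $[b,\infty)$. Define $G_n$ by
\[
Q_{G_n}=Q_F+k_0^{\eta/4}Q_F'(L)\,\zeta .
\]
Then $\xi_{G_n}=\xi_F$ beyond $b$, and \eqref{e:apart} holds. Moreover $\omega(s)\lesssim k_0^{\eta/4}e^{-(1/2+\eta)(L-s)}$ for $s\le L$. Take $s_1=s_2=L-\frac12\log k_0$. Then $\sup_{s\le s_2}\omega(s)\to0$. The second expression in \eqref{e:close} is $O(k_0^{-\eta/2}/n)$, and the third equals $\sqrt{k_0}/n$. Lemma \ref{lem:two} applies. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:smooth}}

\medskip\noindent
We use Theorem 1.3.5 of \citet{hormander}. It states that if $a_0\ge a_1\ge\dots>0$ is summable, there is a smooth $\phi\ge0$ with integral 1, supported in $[0,\sum a_j]$, such that $|\phi^{(j)}|\le2^j/(a_0\cdots a_j)$. Take $a_j=2M_{j-1}/M_j$ for $j\ge j_0$ and $a_j=a_{j_0}$ for $j<j_0$. The sum tends to zero as $j_0\to\infty$. After a translation and multiplication by a constant, we obtain a nonzero $\phi\ge0$, supported in $(1-\beta/2,1-\beta/4)$, with $|\phi^{(j)}|\le M_j$ for all $j$.

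Choose $b\ge2$ with $F\in\cA(b-1)$, and put $D_n(s)=L^{-\gamma}\phi(s/L)$ and $G_n=F[D_n]$. The derivative bounds hold because $s\le L$ on the support. Condition \eqref{e:close} holds with $s_1=s_2=(1-\beta/2)L$, since $\omega$ vanishes up to that point.

By \eqref{e:theta}, for each fixed $v\in(0,1)$ we have $Q_F(vL)/Q_F(L)=\exp(-L^{1-\theta+o(1)})$. As $\theta\le1$, it follows that
\begin{equation}\label{e:W}
W(vL)=L^{\theta+o(1)},\qquad\text{and also}\qquad W(b)\le L^{\theta+o(1)} .
\end{equation}
So the right side of \eqref{e:low} is at least $L^{1+\theta-\gamma+o(1)}\to\infty$, and Lemma \ref{lem:two} applies. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Theorem \ref{thm:second}}

\medskip\noindent
Let $F$ be generalized Pareto with $Q_F'(s)=e^{\xi s}$, so that $W(x)=\int_0^{L-x}e^{-\xi y}dy$ for $x\le L$. Define $s_0$ by
\[
e^{\rho s_0}=L^{-1},\quad L^{-2},\quad\text{or}\quad e^{\xi(L-s_0)},
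\]
according as $\xi>0$, $\xi=0$ or $\xi<0$. In each case $s_0\to\infty$, $L-s_0\asymp L$, and
\begin{equation}\label{e:s0}
\int_{s_0}^L(1+W)\asymp e^{-\rho s_0},\qquad k_n^*=ne^{(\rho-1)s_0}.
\end{equation}

\noindent
\emph{Upper bound.} Let $s=s_0+r_n$. If $r_n\to\infty$ slowly enough, then $k_0=o(k_n^*)$ and $\xi>-1/2$ give
\[
\Delta:=e^{\rho s}+e_n(s)=o(e^{\rho s_0}),
\]
where $e_n$ is defined in Lemma \ref{lem:band}. For a member of $\cS(-b)$ with limiting index $\gamma$,
\[
Q(s+j+1)-Q(s+j)=Q'(s)\,e^{j\gamma}\int_0^1e^{\gamma y}dy\ \{1+O(e^{\rho s})\},\qquad j=0,1 .
\]
On the event of Lemma \ref{lem:band}, these two increments agree for $G$ and $\Gh$ up to a factor $1+O(\Delta)$. Their ratio shows that the limiting indices differ by $O(\Delta)$. In the notation of \eqref{e:up} with $H=\Gh$, it follows that
\[
|Q_{\Gh}(s)-Q_G(s)|/Q_G'(s)+|h(s)|+\sup_{x\ge s}|D(x)|\lesssim\Delta .
\]
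In particular $|h|\lesssim L\Delta\to0$ on $[s,s_q]$. For $G\in\cS(\xi)$ we have $\{Q_G(s_q)-Q_G(x)\}/Q_G'(s_q)\lesssim1+W(x)$. By \eqref{e:up} and \eqref{e:s0},
\[
|T_n-Q_G(s_q)|/Q_G'(s_q)\lesssim\Delta e^{-\rho s_0}\to0 .
\]
We conclude as in the proof of Theorem \ref{thm:main}(i).

\medskip\noindent
\emph{Lower bound.} Let $s_1=s_0-r_n$, where $r_n\to\infty$ so slowly that $s_1\to\infty$ and $ne^{(\rho-1)s_1}=o(k_0)$. Put
\[
\Delta=e^{\rho(s_1+1)},\qquad D(s)=\Delta\min\{1,(s-s_1)_+\},\qquad G_n=F[D].
\]
Then $G_n\in\cS(\xi)$, with $\gamma=\xi+\Delta$. Let $s_2=s_1+\log(1/\Delta)$. The function $\omega$ vanishes up to $s_1$. Since $\xi>-1/2$, it satisfies $\omega(s)\lesssim\Delta e^{(s-s_1)/2}\le\sqrt\Delta$ on $[s_1,s_2]$. So the third expression in \eqref{e:close} is $O(\Delta e^{-s_1})=o(k_0/n)$. By \eqref{e:s0}, the right side of \eqref{e:low} is at least of order $\Delta e^{-\rho s_0}\asymp e^{|\rho|r_n}\to\infty$. Lemma \ref{lem:two} applies. \hfill$\Box$

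\subsection*{A.2. Proofs for Section \ref{sec:cases}}

{\bf Proof of Proposition \ref{prop:examples}}

\medskip\noindent
For the Weibull law with shape $\tau$ we have $\xi_F(s)=(1/\tau-1)/s$.

Suppose next that near the upper endpoint $\bar F(x)=y^\alpha g(y)$, where $\alpha>0$, $g$ is analytic at 0 with $g(0)>0$, and $y$ is one of $x^{-\kappa}$, $e^{-x}$ and $(x_+-x)^\kappa$ with $\kappa>0$. Up to location and scale, this covers the Pareto, Student, Burr, Fr\'echet, logistic, Gumbel, beta and reverse Burr laws. Put $w=e^{-s/\alpha}$. By the inverse function theorem $y=wg_1(w)$, with $g_1$ analytic at 0 and $g_1(0)>0$. Hence $Q_F'(s)=e^{\xi s}g_2(w)$, with $g_2$ of the same kind and $\xi=1/(\alpha\kappa)$, $0$ or $-1/(\alpha\kappa)$. Thus $\xi_F(s)=\xi+O(|w|)$ is holomorphic and bounded when $\re s$ is large.

For the gamma law with $y=x$, and the normal law with $y=x^2/2$, $\bar F(x)$ is a multiple of an incomplete gamma function $\Gamma(a,y)$. We use the expansion $\Gamma(a,y)=y^{a-1}e^{-y}(1+O(1/|y|))$, which is uniform in $|\arg y|\le3\pi/4$ \citep[Section 8.11]{nist}. It gives
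\[
s=\Lambda(y)=y-(a-1)\log y+\text{const}+O(1/|y|).
\]
By Cauchy's estimate, $\Lambda'=1+O(1/|y|)$ and $\Lambda''=O(1/|y|^2)$ in $|\arg y|\le2\pi/3$. When $\re s$ is large, $y\mapsto s+y-\Lambda(y)$ is a contraction of the disc $|y-s|\le|s|/2$. Its fixed point $y(s)$ is holomorphic, with $y\sim s$, $y'=1+O(1/|s|)$ and $y''=O(1/|s|^2)$. So $\xi_F=O(|s|^{-2})$ for the gamma law and $\xi_F\sim-1/(2s)$ for the normal law, and in both cases $Q_F'$ is bounded.

Finally, exponentiating a random variable replaces $\xi_F$ by $\xi_F+Q_F'$. This covers the lognormal and log-gamma laws. The values of $\theta$ follow from these expressions. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Corollary \ref{cor:pos}}

\medskip\noindent
Here $2\ell\le L$. So $m(a)=\pi a/2$ and $a_*=2\ell/\pi$, and for $v\ge a_*$,
\begin{equation}\label{e:uexplicit}
u(v)=\int_0^{a_*}\arcsin\frac av\,da=a_*\arcsin\frac{a_*}v-v+\sqrt{v^2-a_*^2}.
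\end{equation}
For fixed $v\in(0,1]$ this gives $u(vL)\sim a_*^2/(2vL)=2c^2\log L/(\pi^2v)$. Both $u$ and $W$ decrease. By \eqref{e:W}, for each fixed $v<1$,
\[
L^{1+\theta-2tc^2/(\pi^2v)+o(1)}\le I_n(t)\le L^{1+\theta-2tc^2/\pi^2+o(1)},
\]
where the lower bound comes from the interval $[vL,(1+v)L/2]$. Take $t$ and $v$ close to 1 and apply Theorem \ref{thm:main}, noting that \eqref{e:theta} forces $\xi\ge0$. \hfill$\Box$

\bigskip\noindent
{\bf Proof of Corollary \ref{cor:neg}}

\medskip\noindent
By scaling, $u(vL)=Lu_\beta(v)$. Also $\log\{1+W(vL)\}=|\xi|(1-v)L+o(L)$ uniformly in $b/L\le v\le1$. Hence
\[
L^{-1}\log I_n(t)\to\max_{0\le v\le1}\{|\xi|(1-v)-tu_\beta(v)\}.
\]
The function $u_\beta$ is continuous and positive. If $\xi>\xi^*(\beta)$, the maximum is negative for some $t<1$. If $\xi<\xi^*(\beta)$, it is positive for some $t>1$. Theorem \ref{thm:main} gives the first assertion. The bound $\xi^*(\beta)\ge-1/2$ follows from $u_\beta(0)\le1/2$.

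If $1-2\beta\ge2/\pi$, then $m(a)=\pi a/4$ on $[0,2/\pi]$ and $a_*=2/\pi$. So $u_\beta$ coincides with the function \eqref{e:u} for $L=\ell=1$. By Lemma \ref{lem:potential} it is at least $(1-v)/2$ on $[0,1]$, and $\xi^*(\beta)=-1/2$.

If $\beta\ge1/2$, then \eqref{e:uexplicit} holds with $a_*=2(1-\beta)/\pi$, and $u_\beta'(v)=-1+\sqrt{(1-a_*^2/v^2)_+}$. For $0<x<1$, the convex function $u_\beta(v)+xv$ is minimal where $\sqrt{1-a_*^2/v^2}=1-x$, and its minimum is $a_*\arccos(1-x)$. Thus $x<|\xi^*(\beta)|$ if and only if $a_*\arccos(1-x)>x$. Since $\arccos(1-x)/x$ is strictly decreasing on $(0,1)$, the formula follows. \hfill$\Box$

\subsection*{A.3. Auxiliary Lemmas}

\begin{lemma}\label{lem:band}
Put $e_n(s)=k_0e^{s-L}+L^2e^{(s-L)/2}$, so that $e_n(s)\le2L^2e^{-\psi(s)}$. Let $L\ge2$ and let the true df $G$ belong to $\cG_n$. With probability at least $1-2ne^{-L^2/16}$, whatever the contamination,
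\[
\big|-\log\{1-\Gh(Q_G(s))\}-s\big|\le Ce_n(s)\qquad\text{for all $s$ with $e_n(s)\le c$,}
\]
where $c$ and $C$ are absolute constants.
\end{lemma}

\begin{proof}
Let $N_0(x)=\#\{i:X_i>x\}$. At a point with $n\bar G(x)=j\in\{1,\dots,n\}$, Bernstein's inequality gives $|N_0(x)-j|\le(L\sqrt j+L^2)/2$, except with probability at most $2e^{-L^2/16}$. If all these inequalities hold, monotonicity gives
\[
|N_0(x)-n\bar G(x)|\le L\sqrt{n\bar G(x)}+L^2\qquad\text{for all }x.
\]
As $|N-N_0|\le k_0$, we then have $d_n(G)\le k_0$ and $d_n(\Gh)\le k_0+1$. At $x=Q_G(s)$, write $\alpha^2=n\bar G(x)=e^{L-s}$ and $\hat\alpha^2=n\{1-\Gh(x)\}$. Then
\[
|\hat\alpha^2-\alpha^2|\le L(\hat\alpha+\alpha)+2L^2+2k_0+1 .
\]
Dividing by $\alpha(\hat\alpha+\alpha)$ gives $|\hat\alpha/\alpha-1|\le3e_n(s)$ for $s\le L$. It remains to take logarithms.
\end{proof}

\begin{lemma}\label{lem:two}
Let $\xi_F$ be bounded on $(b-1,\infty)$. Suppose that $Q_{G_n}-Q_F$ is $C^1$, nondecreasing, and zero on $(0,b-1]$. Put $\omega=0$ on $[0,b-1]$, and
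\[
\omega=\frac{Q_{G_n}-Q_F}{Q_F'}+\frac{Q_{G_n}'-Q_F'}{Q_F'}
\]
on $(b-1,\infty)$. Suppose that for some sequences $0\le s_1\le s_2$,
\begin{equation}\label{e:close}
\begin{gathered}
\sup_{s\le s_2}\omega(s)\to0,\qquad
\int_0^{s_1}\omega^2e^{-s}ds+\omega(s_1)^2e^{-s_1}=o(1/n),\\
\int_{s_1}^{s_2}\omega e^{-s}ds+e^{-s_2}=o(k_0/n),
\end{gathered}
\end{equation}
and that for every fixed $r>0$,
\begin{equation}\label{e:apart}
(Q_{G_n}-Q_F)(L-r)/Q_F'(L)\to\infty .
\end{equation}
Then $G_n$ masks $F$.
\end{lemma}

\begin{proof}
For $s\le s_2$, define $S(s)$ by $Q_{G_n}(s)=Q_F(S(s))$. As $\xi_F$ is bounded, $S(s)=s+O(\omega(s))$ and $S'(s)=1+O(\omega(s))$. At the point $Q_{G_n}(s)$ we therefore have
\[
\frac{dF}{dG_n}=S'(s)e^{s-S(s)}=1+O(\omega(s)),\qquad \frac{\bar F}{\bar G_n}=1+O(\omega(s)).
\]
Let $H$ be the probability measure that equals $F$ below $Q_{G_n}(s_1)$ and is proportional to $G_n$ above that point. By \eqref{e:close}, the squared Hellinger distance between $H$ and $G_n$ is $o(1/n)$, and the total variation distance $\epsilon$ between $H$ and $F$ is $o(k_0/n)$. We have the identity of probability measures
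\[
\frac{F+(H-F)_+}{1+\epsilon}=\frac{H+(F-H)_+}{1+\epsilon}.
\]
Replace each observation independently with probability $\epsilon/(1+\epsilon)$. Under $F$ draw the replacement from $(H-F)_+/\epsilon$, and under $G_n$ draw it from $(F-H)_+/\epsilon$. If more than $k_0$ replacements are called for, make none; by Markov's inequality this has probability $o(1)$. The two resulting laws of $(Y_1,\dots,Y_n)$ are at total variation distance $o(1)$.

Fix $r>0$ with $e^{-r}\le q'$. Let $E$ be the event that all observations above $y_n=Q_F(L+r)$ are flagged. Under $F$, some $X_i$ exceeds $y_n$ with probability at most $e^{-r}$. Hence
\[
\PP_F(E^c)\le\miss_n(F,q')+e^{-r}.
\]
Since $Q_F(L+r)-Q_F(L-r)\lesssim Q_F'(L)$, condition \eqref{e:apart} gives $y_n\le Q_{G_n}(L-r)$ for large $n$. Under $G_n$, the probability that no unreplaced observation exceeds $y_n$ is thus at most $\exp(-e^r/2)+o(1)$. Hence
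\[
\PP_{G_n}(E)\le\fa_n(G_n)+\exp(-e^r/2)+o(1).
\]
The two left sides add up to $1+o(1)$. Letting $n\to\infty$ and then $r\to\infty$ proves \eqref{e:mask}.
\end{proof}

\begin{lemma}\label{lem:potential}
The function $u$ is continuous and decreasing. It satisfies $u\ge\psi$, with equality on $[0,a_*]$. Moreover $a_*\asymp\ell$ and $u(v)\asymp\ell\min\{1,\ell/v\}$, with absolute constants.
\end{lemma}

\begin{proof}
Write $E_a(v)=\frac2\pi\arcsin(\min\{1,a/v\})$. This function is continuous and nonincreasing in $v$, and equals 1 for $v\le a$. Integration by parts and Fubini's theorem give
\begin{align*}
\int_0^\infty\{1-E_a(v)\}\,dm(a)&=\frac2\pi\int_0^v\frac{m(a)\,da}{\sqrt{v^2-a^2}}\\
&=\frac2\pi\int_0^v|\psi'(x)|\int_x^v\frac{a\,da}{\sqrt{(a^2-x^2)(v^2-a^2)}}\,dx=\psi(0)-\psi(v),
\end{align*}
because the inner integral equals $\pi/2$. Since $m(a_*)=\psi(0)$,
\[
u(v)-\psi(v)=\int_{a_*}^\infty\{1-E_a(v)\}\,dm(a).
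\]
This is nonnegative, and it vanishes for $v\le a_*$. The orders of magnitude follow from $\ell/2\le\psi(0)\le\ell$, from $m(a)\le\pi a/2$ and $dm\ge(\pi/4)\,da$, and from $E_a(v)\asymp\min\{1,a/v\}$.
\end{proof}

\begin{lemma}\label{lem:continuation}
Fix $\tau>0$.
\begin{itemize}
\item[(a)] Let $f$ be holomorphic with $|f|\le1$ on the right half-plane, and let $|f|\le e^{-\tau\psi}$ on $(0,a_*]$. Then $|f(v)|\le e^{-\tau u(v)}$ for all $v>0$.
\item[(b)] For $L\ge2$ there is a holomorphic $B$ with $|B|\le1$ on the right half-plane and $B\ge0$ on $(0,\infty)$, such that
\[
B(v)\le L^Ce^{-\tau u(v)}\quad(1\le v\le2L),\qquad B(v)\ge e^{-\tau u(v)}\quad(v>a_*).
\]
Here $C$ depends only on $\tau$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The map $z\mapsto\sqrt{z^2-a^2}$ takes the right half-plane slit along $(0,a]$ onto the right half-plane, and takes the two sides of the slit onto the segment from $-ia$ to $ia$. Hence $E_a$ is the restriction to the real axis of the harmonic measure of the slit. By superposition, $u$ extends to a bounded continuous function on the right half-plane. This extension is harmonic off $(0,a_*]$ and has boundary value 0 on the imaginary axis away from the origin.

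The function $\log|f|+\tau u$ is thus subharmonic and bounded above off $(0,a_*]$. By Lemma \ref{lem:potential}, its upper limit is at most 0 at every boundary point other than $0$ and $\infty$. The maximum principle for subharmonic functions that are bounded above allows finitely many exceptional boundary points in this domain \citep[Section 3.6]{ransford}. So the function is nonpositive.

\medskip\noindent
(b) Put $g(v,x)=\log|(v+x)/(v-x)|$. We have
\begin{equation}\label{e:green}
E_a(v)=\int_0^ag(v,x)\,d\mu_a(x),\qquad d\mu_a(x)=\frac{2a\,dx}{\pi^2x\sqrt{a^2-x^2}} .
\end{equation}
Indeed, both sides are continuous in $v>0$ and vanish at infinity. Their derivatives agree for $v\ne a$, because the principal value of
\[
\int_0^a\frac{dx}{(v^2-x^2)\sqrt{a^2-x^2}}
\]
is $\pi/(2v\sqrt{v^2-a^2})$ for $v>a$ and $0$ for $v<a$.

Let $\nu=\frac\tau2\int_0^{a_*}\mu_a\,dm(a)$, so that $\int g(v,x)\,d\nu(x)=\tau u(v)/2$. The measure $\nu$ has no atoms, is finite away from 0, and has infinite mass near 0. Choose $a_*=x_0>x_1>\cdots\downarrow0$ such that each interval $K_j=[x_{j+1},x_j]$ has $\nu$-mass 1. Define
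\[
B(z)=\prod_{j\ge1}\Big(\frac{z-x_j}{z+x_j}\Big)^2,\qquad\text{so that}\qquad-\log B(v)=2\sum_{j\ge1}g(v,x_j).
\]
The function $g(v,x)$ increases in $x$ for $x<v$ and decreases for $x>v$. For $v>a_*$ we therefore have $g(v,x_j)\le\int_{K_{j-1}}g(v,x)\,d\nu(x)$. Summing over $j$ gives $B(v)\ge e^{-\tau u(v)}$. It also gives $\sum x_j<\infty$, so the product converges and is bounded by 1 on the half-plane.

Now let $1\le v\le2L$. Choose $i$ with $v\in K_i$, or $i=0$ if $v>a_*$. The integral of $g(v,\cdot)$ over $K_j$ is at most $g(v,x_j)$ if $j>i$, and at most $g(v,x_{j+1})$ if $j<i$. Hence
\[
\sum_{j\ge1}g(v,x_j)\ge\frac\tau2u(v)-\int_{K_i}g(v,x)\,d\nu(x).
\]
Since $a_*\le L$ and $m(a_*)\le L$, the density in \eqref{e:green} gives $\nu([v-\delta,v+\delta])\lesssim L^{3/2}\sqrt\delta$ for $\delta\le1/2$. Consequently
\[
\int_{K_i}g(v,x)\,d\nu(x)\le\log(3L)+\int_0^\infty\min\{1,\nu([v-e^{-y},v+e^{-y}])\}\,dy\lesssim\log L .
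\]
This proves the upper bound for $B$.
\end{proof}

\end{document}
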